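\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\cM}{{\cal M}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Between `local' and `global' parameters -- the error rate of a convex class for arbitrary targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
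\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, the best error with which an arbitrary target can be predicted by an element of a convex class that satisfies an $L_4$--$L_2$ norm equivalence. If $\sigma$ is the noise level and $\tau$ the degree of misspecification, the error is governed by the local entropy together with the gaussian averages of subsets of cardinality $\exp(1+N\tau^2/\sigma^2)$. The known `local' and `global' parameters are the two ends of this scale. The logarithm is absent for several wide families of classes, but cannot be removed in general.
\end{abstract}

\section{Introduction}

Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X$ be distributed according to $\mu$ and let $Y$ be a real random variable, the {\it target}. A {\it learning procedure} receives $N$ independent copies of $(X,Y)$ and returns an element of $F$. Its output $f$ is judged by the excess risk
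$$
\cL(f)=\E(f(X)-Y)^2-\E(f^*(X)-Y)^2,
$$
where $f^*$ minimizes $\E(f(X)-Y)^2$ in $F$. As in \cite{Men}, the procedure may depend on $F$ and $\mu$.

Write $\|\cdot\|$ for the $L_2$ norm and $D$ for the unit ball of $L_2(\mu)$. Throughout, $F\subset L_2(\mu)$ is convex and compact, $Z=F-F$, and
\begin{equation}\label{eq:L4}
\|u\|_{L_4}\le L\|u\| \qquad \mbox{for every } u\in Z.
\end{equation}
Let $H$ be the closed span of $Z$. Every $Y\in L_2$ can be written as $\theta(X)+W$, where $\theta$ belongs to the closed affine hull of $F$ and $W$ is orthogonal to $H$. Then $f^*$ is the point of $F$ nearest to $\theta$, and $\cL(f)=\|f-\theta\|^2-\|f^*-\theta\|^2$.

\begin{Definition}
For $\sigma>0$ and $0\le\tau\le\sigma$, let $\cY(\sigma,\tau)$ consist of the targets for which $\dist(\theta,F)\le\tau$ and $\xi=Y-f^*(X)$ satisfies
$$
\|\xi\|\le\sigma \quad\mbox{and}\quad \|\xi\, u(X)\|\le\sigma\|u\| \ \mbox{ for every } u\in Z.
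$$
The error $\cE=\cE(F,N,\sigma,\tau)$ is the infimum of all $\eps$ for which some procedure satisfies $\cL(\hat f)\le\eps$ with probability at least $3/4$, for every $Y\in\cY(\sigma,\tau)$.
\end{Definition}

The conditions on $\xi$ hold with $\sigma=L\|\xi\|_{L_4}$. If $F$ is {\it $L$-subgaussian}, meaning here that $\|u\|_{L_p}\le L\sqrt p\,\|u\|$ for $u\in Z$ and $p\ge2$, they hold with $\sigma=C(q,L)\|\xi\|_{L_q}$ for any $q>2$. Since $\dist(\theta,F)\le\|\xi\|$, the choice $\tau=\sigma$ places no structural restriction on $Y$. This is the {\it agnostic} problem.

Two kinds of parameters have been used to bound $\cE$. We define them together with a family that connects them. Put
$$
s=\sigma/\sqrt N.
$$
Let $\cM(A,\eta D)$ be the largest cardinality of an $\eta$-separated subset of $A$. For a finite $V\subset L_2(\mu)$ let $w(V)=\E\max_{v\in V}G_v$, where $G$ is the canonical gaussian process.

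\begin{Definition}
The local entropy of $F$ and its fixed point are
$$
h(r)=\sup_{f\in F}\log\cM\bigl((F-f)\cap4rD,(r/2)D\bigr),\qquad \gamma=\inf\{r>0: h(r)\le r^2/s^2\}.
$$
For $0\le k\le\infty$ set
$$
w_k(A)=\sup\{w(V): V\subset A \mbox{ finite},\ \log|V|\le k\},
$$
$$
r_k=\inf\{r>0: s\,w_k(Z\cap rD)\le r^2\}.
$$
\end{Definition}

Thus $\gamma$ is the `local' parameter $\gamma_M$ of \cite{Men}, and $r_\infty$ is the `global' gaussian parameter $r_M$, written for $F-F$ as in \cite{BM}. Sudakov's inequality gives $\gamma\le Cr_\infty$, and the ratio of the two can be a power of $N$.

Mendelson \cite{Men} proved that for subgaussian classes and $\tau=0$ the local parameter is the correct one: outside a low-noise regime, $\cE$ is of order $\gamma^2$, up to a negligible term. In this sense the gaussian complexity barrier can be broken. Local entropy has since been shown to give the minimax rate in other well-specified models \cite{Ney,PN,LN}.

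For arbitrary targets, the general upper bounds are all of the global kind. They are due to Lecu\'e and Mendelson \cite{LM13} in the subgaussian case, and to Lugosi and Mendelson \cite{LuM} and Bartl and Mendelson \cite{BM} under \eqref{eq:L4}. Gaussian averages are known to be necessary for empirical risk minimization \cite{Cha,KR}, and when exponentially high confidence is required \cite{LM13}. At constant confidence, however, the lower bounds we know of that apply to every class and every procedure use targets with $\tau=0$. They therefore cannot see beyond the local parameters.

\begin{Question}\label{qu}
Given a convex class $F$, what governs $\cE$ for arbitrary targets? Can the gaussian complexity barrier still be broken?
\end{Question}

Our answer is that the relevant subsets of $Z$ are those whose log-cardinality is at most
$$
k=1+N\tau^2/\sigma^2.
$$
From now on $k$ denotes this number, and $\rho=\max\{\gamma,r_k\}$. To exclude degenerate cases we assume that $\diam(F)\ge s$.

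\begin{Theorem}\label{thm:upper}
There are constants $c_0,c_1$ and $C$, depending only on $L$, with the following property. Assume that $1+h(\sigma)\le c_0N$ and let $0<\delta<1/2$. There is a procedure, which does not depend on $\tau$, such that for every $\tau\le\sigma$ and $Y\in\cY(\sigma,\tau)$, with probability at least $1-\delta-\exp(-c_1N)$,
$$
\cL(\hat f)\le C\left(\rho^2+\frac{\sigma^2\log(1/\delta)}{N}\right).
$$
\end{Theorem}

The hypothesis on $h(\sigma)$ excludes only the low-noise regime, which is dealt with in Remark \ref{rem:low}.

\begin{Theorem}\label{thm:lower}
There is a constant $C$, depending only on $L$, such that $\gamma^2\le C\cE$ and, for every $1\le j\le k$,
\begin{equation}\label{eq:lower}
r_k^2\le C\bigl(r_j^2+\cE\log(2k/j)\bigr).
\end{equation}
Consequently, $\rho^2\le C\cE\log(2+\tau/\rho)$.
\end{Theorem}

Together, the two theorems show that for every convex class satisfying \eqref{eq:L4}, whenever $1+h(\sigma)\le c_0N$,
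\begin{equation}\label{eq:main}
\frac{c\,\rho^2}{\log(2+\tau/\rho)}\ \le\ \cE(F,N,\sigma,\tau)\ \le\ C\rho^2.
\end{equation}
The logarithm does not involve the dimension. If $\tau\le\gamma$ then $\rho$ is equivalent to $\gamma$ and the logarithm is bounded, so one recovers the rate of \cite{Men}. As $\tau$ grows, larger and larger subsets contribute. In the agnostic problem the answer is the gaussian fixed point, restricted to sets of cardinality $e^{N+1}$. It is finite even when the gaussian process indexed by $F$ is unbounded.

For subgaussian classes we also have lower bounds without a logarithm.

\begin{Theorem}\label{thm:sharp}
Let $F$ be $L$-subgaussian. Then, with $c=c(L)$,
\begin{description}
\item{1.} $\cE\ge c\,r_{\log k}^2$.
\item{2.} If $\dim H\le k$ then $\cE\ge c\,r_\infty^2$.
\item{3.} If $F$ is the unit ball of a normed space with type $2$ constant $T$, then $\cE\ge c(L,T)\rho^2$.
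\end{description}
\end{Theorem}

Fix $F$ and $s$, take $\tau=\sigma$ and let $N\to\infty$. Then $r_{\log k}$ increases to $r_\infty$. Hence, for {\it every} convex subgaussian class, $r_\infty^2$ is, up to a constant, a lower bound on any function of $\sigma/\sqrt N$ that bounds the agnostic error. In this precise sense, the barrier cannot be broken for arbitrary targets.

For a concrete case, consider the example of \cite[Section 5]{Men}: linear functionals indexed by $B_p^n$, $1<p<2$, with gaussian $X$. There $\gamma$ can be much smaller than $r_\infty$. By Part 2 and Theorem \ref{thm:upper}, if $\sigma=\tau=1$ and $Cn\le N\le n^{2/p}$, the error is of order $r_\infty^2\sim n^{1-1/p}/\sqrt N$.

Section \ref{sec:remarks} gives the exact rate for classes of polynomial entropy. It also shows that the lower bound in \eqref{eq:main} is best possible up to an iterated logarithm.

Two earlier results are close to ours. Rakhlin, Sridharan and Tsybakov \cite{RST} showed that misspecification can change the rate for very large classes; their lower bounds concern specially constructed classes. Yang and Yuan \cite{YY} showed that the gaussian width is the minimax regret of linear optimization with an unrestricted gaussian mean, and a similar fact holds for mean estimation \cite{DL}. Parts 1 and 2 of Theorem \ref{thm:sharp} are analogues of those statements. In a learning problem the mean cannot be unrestricted, because misspecification adds to the noise. Once the dimension exceeds $k$, an isotropic gaussian prior of the required size is not admissible, and Theorem \ref{thm:lower} needs a different argument.

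\subsection{The idea of the proof of the lower bound}

Normalize so that $s=1$, and suppose that a procedure has error $\eps$. Run it on a well-specified target $f(X)+W$. A change of measure shows that for every admissible shift $x$, the output is nearly optimal for $f+x$ with probability at least $c\exp(-C\|x\|^2)$.

Now take a set $V$ of $e^j$ points, and split gaussian space according to which point of $V$ is the maximizer. The gaussian average depends only on the barycentres of these cells, whose norms are typically at most $2\sqrt j$. We use small multiples of the barycentres as shifts. Then $e^{j/2}$ independent runs of the procedure contain a nearly optimal answer to each of them. This compresses $V$ to a set with half the log-cardinality, at a cost of order $\eps$. Repeating the compression gives \eqref{eq:lower}.

The use of a procedure's output distribution as a random cover appears in private learning \cite{BNS} and in the fractional covering bound of \cite{CFH}. What is new here, as far as we know, is its iteration on gaussian barycentres.

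\section{Preliminaries}

Unless stated otherwise, $c,C,C_1,\dots$ are positive constants that depend only on $L$, and $c$ and $C$ may change between occurrences. Since $Z$ is convex and symmetric, \eqref{eq:L4}, the subgaussian condition and the bound on $\|\xi u\|$ extend from $Z$ to $H$.

By convexity, $h(r)$ and $w_j(Z\cap rD)/r$ are non-increasing in $r$. Hence the inequalities defining $\gamma$ and $r_j$ hold at every larger radius, and for $A\ge1$,
\begin{equation}\label{eq:stable}
s\,w_j(Z\cap rD)\le Ar^2 \quad\Longrightarrow\quad r_j\le Ar.
\end{equation}
The bound $w(V)\le\sqrt{2\log|V|}\max_{v\in V}\|v\|$ gives $r_j\le s\sqrt{2j}$. The assumption $\diam(F)\ge s$ gives $\gamma\ge s\sqrt{\log2}$. Using the definition of $h$ at the radii $\eta,8\eta,64\eta,\dots$, one sees that for $f\in F$ and $A\ge1$,
\begin{equation}\label{eq:cover}
F\cap(f+A\eta D) \mbox{ is covered by } e^{Ch(\eta)\log(2A)} \mbox{ open balls of radius } \eta/2.
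\end{equation}

We will use gaussian concentration, Sudakov's inequality, and three further standard facts.

\begin{description}
\item{$\bullet$} {\it Majorizing measures} \cite{Tal}. A finite set $V$ has subsets $V_j$, $j\ge0$, with $|V_j|\le2^{2^j}$ and $\sum_j2^{j/2}\dist(v,V_j)\le Cw(V)$ for every $v\in V$. One may take $V_j=V$ for large $j$.

\item{$\bullet$} {\it Mean estimation.} For every $t\ge1$ there is an estimator $\hat m$, based on $n$ independent copies of a real random variable $\zeta$, such that with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:mom}
|\hat m-\E\zeta|\le C\|\zeta\|\sqrt{t/n}.
\end{equation}
Take the median of means if $t\le cn$ (see \cite{LuM}), and $\hat m=0$ otherwise.

\item{$\bullet$} {\it Barycentres.} If $g$ is a standard gaussian vector and $A$ is an event of probability $p>0$, then
\begin{equation}\label{eq:bary}
\|\E(g|A)\|^2\le2\log(1/p).
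\end{equation}
Indeed, with $y=\E(g|A)$, Jensen's inequality gives $pe^{\|y\|^2}\le\E e^{\inr{g,y}}=e^{\|y\|^2/2}$.
\end{description}

A short vector in $Z$ may arise from any part of $F$. The next lemma compares $Z$ with neighbourhoods of single points of $F$.

\begin{Lemma}\label{lem:sym}
For every $r>0$ and $0\le j\le\infty$,
\begin{description}
\item{1.} $w_j(Z\cap rD)\le4\sup_{f\in F}w_j\bigl((F-f)\cap2rD\bigr)+r\sqrt{2h(r)}$;
\item{2.} $\log\cM\bigl(Z\cap rD,(r/8)D\bigr)\le Ch(r/32)$.
\end{description}
\end{Lemma}

\proof
Let $V\subset Z\cap rD$ be finite and let $\eta>0$. Choose a maximal $\eta$-separated set $S\subset F$ and a maximal $4\eta$-separated set $S'\subset F$. Then $|S|\le e^{h(\eta)}|S'|$. For $b\in S$, let $V_b$ consist of those $u\in V$ that can be written as $2(y'-y)$ with $y,y'\in F\cap(b+(\eta+r/2)D)$.

We claim that each $u\in V$ belongs to at least $e^{-h(\eta)}|S|$ of the sets $V_b$. Write $u=f'-f$ with $f,f'\in F$. The points of $(f+S')/2$ lie in $F$ and are $2\eta$-separated. Each such point $y$ is at distance less than $\eta$ from some $b\in S$, and different points $y$ give different points $b$. Since $y+u/2\in F$, we have $u\in V_b$. This proves the claim.

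For Part 1 take $\eta=r$. By the claim, for $\lambda>0$,
$$
\exp\bigl(\lambda\max_{v\in V}G_v\bigr)\le\frac{e^{h(r)}}{|S|}\sum_{b:V_b\ne\emptyset}\exp\bigl(\lambda\max_{v\in V_b}G_v\bigr).
$$
Gaussian concentration and Jensen's inequality yield
$$
w(V)\le\max_bw(V_b)+h(r)/\lambda+\lambda r^2/2.
$$
Moreover, $V_b\subset2(A'-A)$ for sets $A,A'\subset(F-b)\cap2rD$ of cardinality at most $|V|$. It remains to optimize in $\lambda$.

For Part 2 take $\eta=r/32$ and let $V$ be $4\eta$-separated. Cover $F\cap(b+17\eta D)$ as in \eqref{eq:cover}. An element of $V_b$ is determined by the two balls containing $y$ and $y'$, so $|V_b|\le e^{Ch(\eta)}$. By the claim, $|V|\le e^{h(\eta)}\max_b|V_b|$.
\endproof

\section{The upper bound}

The first half of the sample is used to locate $f^*$ up to the noise level. The second half is used to build a confidence region for $\theta$, and the procedure returns the point of $F$ closest to that region. Every selection below is made from a countable set or from a semialgebraic subset of a finite-dimensional space, and can be made measurably. If a selection is impossible, the procedure returns a fixed element of $F$.

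\begin{Lemma}\label{lem:first}
If $1+h(\sigma)\le c_0N$, then $n=\lfloor N/2\rfloor$ observations suffice to select $f_1\in F$ such that, for every $Y\in\cY(\sigma,\sigma)$, $\|f_1-f^*\|\le C\sigma$ with probability at least $1-\exp(-c_1N)$.
\end{Lemma}

The proof descends through the scales, in the spirit of \cite{Bir,Ney}. To bound the number of scales we use a greedy argument familiar from the theory of reduced bases \cite{BMP}.

\medskip
\proof
Choose $z_1,\dots,z_d\in Z$ successively, so that $z_i$ maximizes the distance $a_i$ to ${\rm span}(z_1,\dots,z_{i-1})$. Suppose that $a_d>0$ and let $(e_i)$ be the Gram--Schmidt basis. Then $\inr{z_l,e_i}$ vanishes for $l<i$, equals $a_i$ for $l=i$, and has modulus at most $a_i$ for $l>i$. Thus, if $x=\sum\lambda_lz_l$,
$$
|\lambda_i|\le\|x\|/a_d+\sum_{l>i}|\lambda_l|, \qquad\mbox{and so}\qquad \sum_l|\lambda_l|\le2^d\|x\|/a_d.
$$
Hence $Z$ contains a $d$-dimensional ball of radius $2^{-d}a_d$ centred at $0$. A $d$-dimensional ball of radius $32\sigma$ contains $8^d$ points that are $4\sigma$-separated. By Lemma \ref{lem:sym}, there is therefore some $d\le C(1+h(\sigma))$ for which $a_d\le2^{d+5}\sigma$.

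Set $J=d+5$ and $\sigma_j=2^j\sigma$. Let $S_J$ be a translate of ${\rm span}(z_1,\dots,z_d)$ through a point of $F$. For $0\le j<J$ let $S_j$ be a maximal $\sigma_j$-separated subset of $F$. Each $S_j$ contains a point $t_j$ with $\|t_j-f^*\|\le\sigma_j$, and then $\|Y-t_j\|\le2\sigma_j$.

Put $p=1/(2L^4)$ and $B=\sqrt{8/p}$. Say that $f$ {\it fits at scale $j$} if $|Y_i-f(X_i)|>2B\sigma_j$ for at most $pn/4$ indices $i$. Say that $u\in H$ is {\it visible} if $|u(X_i)|\ge\|u\|/2$ for more than $pn/2$ indices. If $f$ and $t_j$ both fit at scale $j$ and $f-t_j$ is visible, then
\begin{equation}\label{eq:fit}
\|f-t_j\|\le8B\sigma_j.
\end{equation}
Consider the following events:
\begin{description}
\item{$\bullet$} $t_j$ fits at scale $j$ for every $j\le J$;
\item{$\bullet$} every element of $S_J-t_J$ is visible;
\item{$\bullet$} for every $j<J$, every element of $(S_j-t_j)\cap(32B+6)\sigma_jD$ is visible.
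\end{description}
By Chebyshev's inequality and a binomial estimate, the first fails with probability at most $(J+1)e^{-cn}$. By the Paley--Zygmund inequality, $\Pr(|u(X)|\ge\|u\|/2)\ge p$ for $u\in H$. The sets $\{|u|\ge\|u\|/2\}$, $u\in S_J-t_J$, form a class of VC dimension at most $Cd$. So if $c_0$ is small, the VC inequality shows that the second event fails with probability at most $Ce^{-cn}$. By \eqref{eq:cover}, the third fails with probability at most $J\exp(Ch(\sigma)-cn)$. For small $c_0$ the total is at most $\exp(-c_1N)$.

Select $v_J\in S_J$ that fits at scale $J$. Given $v_{j+1}$, select $v_j\in S_j$ that fits at scale $j$ and is within $(16B+3)\sigma_j$ of $v_{j+1}$. On the three events, $\|v_j-f^*\|\le(8B+1)\sigma_j$ for every $j$. For $j=J$ this follows from \eqref{eq:fit}. If it holds for $j+1$, then $t_j$ is a legal choice of $v_j$, every legal choice is within $(32B+6)\sigma_j$ of $t_j$, and \eqref{eq:fit} applies again. Set $f_1=v_0$.
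\endproof

\begin{Remark}\label{rem:low}
{\rm The lemma may be applied with any $\sigma'\ge\sigma$ for which $1+h(\sigma')\le c_0N$, and gives $\cL(f_1)\le\|f_1-\theta\|^2\le C\sigma'^2$. So when $N\ge2/c_0$ and $\sigma$ is below the parameter $\gamma_Q$ of \cite{Men}, the error is at most $C\gamma_Q^2$ for arbitrary targets. The doubly exponential remainder in \cite{Men} is not needed.}
\end{Remark}

Next we construct nets that are as fine as the gaussian averages allow.

\begin{Lemma}\label{lem:net}
For every $r>32\gamma$ there is a finite set $V^r\subset Z\cap rD$, independent of $\tau$, with $s\,w(V^r)\le Cr^2$ and the following property. If $r>r_k$, then $Z\cap rD\subset V^r+\eta D$ for some $\eta$ that satisfies $\eta\le r/8$ and $s\sqrt k\,\eta\le Cr^2$.
\end{Lemma}

\proof
Let $V'$ be a maximal $r/8$-separated subset of $Z\cap rD$ containing $0$. By Lemma \ref{lem:sym}, $\log|V'|\le Cr^2/s^2$, so $s\,w(V')\le Cr^2$.

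Put $y_1=0$, and let $y_{i+1}$ be a point of $Z\cap rD$ farthest from $\{y_1,\dots,y_i\}$. Let $V''=\{y_1,\dots,y_m\}$, where $m\le e^{N+1}$ is the largest integer for which $s\,w(V'')\le r^2$. Set $V^r=V'\cup V''$. Both sets contain $0$, so $w(V^r)\le w(V')+w(V'')$.

Let $\eta\le r/8$ be the covering radius of $V^r$ in $Z\cap rD$. By construction $V''$ is $\eta$-separated. If $r>r_k$ then $m\ge\lfloor e^k\rfloor\ge e^{k/2}$, because $1\le k\le N+1$. Sudakov's inequality gives $\eta\sqrt k\le Cw(V'')\le Cr^2/s$.
\endproof

The second stage intersects confidence slabs, as in \cite{LuM2}. It borrows from \cite{BM} the idea of applying a mean estimator to each link of a chain.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Condition on the first half of the sample and assume that $\|f_1-f^*\|\le C\sigma$. For $u\in H$, the variable $(Y-f_1(X))u(X)$ has mean $\inr{\theta-f_1,u}$. Its $L_2$ norm is at most $(\sigma+L^2\|f_1-f^*\|)\|u\|\le C\sigma\|u\|$.

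Set $\bar r=\max\{33\gamma,s\sqrt{\log(1/\delta)}\}$ and consider the radii $r=2^m\bar r$, $m\ge0$. For each of them, let $(V_j^r)$ be the sets that the majorizing measures theorem provides for $V^r$. Let $j(r)$ be the least integer with $2^{j(r)}\ge r^2/s^2$. For $j\ge j(r)$ put
$$
U_j^r=V_j^r\cup(V_{j+1}^r-V_j^r), \qquad\mbox{so that}\qquad \log|U_j^r|\le3\cdot2^j.
$$
For $u\in U_j^r$, apply \eqref{eq:mom} with $t=5\cdot2^j$ to the second half of the sample. This gives estimates $\hat m_j(u)$ for which
\begin{equation}\label{eq:slabs}
|\hat m_j(u)-\inr{\theta-f_1,u}|\le C_1s2^{j/2}\|u\| \quad\mbox{for all } r,\ j\ge j(r),\ u\in U_j^r,
\end{equation}
except with probability at most $\sum_r\sum_{j\ge j(r)}\exp(-2^{j+1})\le\exp(-\bar r^2/s^2)\le\delta$. We may assume that $C_1\ge1$.

Fix a countable dense subset of the closed affine hull of $F$. Let ${\cal C}$ consist of its points that, substituted for $\theta$, satisfy all the inequalities \eqref{eq:slabs} with $2C_1$ in place of $C_1$. Choose $\hat\theta\in{\cal C}$ with
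$$
\dist(\hat\theta,F)\le\inf_{\theta'\in{\cal C}}\dist(\theta',F)+s,
$$
and let $\hat f$ be the point of $F$ nearest to $\hat\theta$. None of this involves $\tau$.

Assume \eqref{eq:slabs}. Every point of the dense set within $s$ of $\theta$ belongs to ${\cal C}$, so $\dist(\hat\theta,F)\le\tau+2s$. Set $\Delta=\theta-\hat\theta$ and $z=f^*-\hat f$. Then
\begin{equation}\label{eq:Delta}
\|\Delta\|\le2\tau+2s+\|z\|\le4s\sqrt k+\|z\|.
\end{equation}
As $\hat f$ is the projection of $\hat\theta$ onto a convex set, $\|z\|^2\le\|f^*-\hat\theta\|^2-\|\hat f-\hat\theta\|^2$. Adding $\cL(\hat f)$ to both sides,
\begin{equation}\label{eq:basic}
\cL(\hat f)+\|z\|^2\le2\inr{\Delta,z}.
\end{equation}

Let $r$ be the first of our radii that exceeds $r_k$, so that $r\le\max\{\bar r,2r_k\}$. For $u\in U_j^r$ we have $|\inr{\Delta,u}|\le3C_1s2^{j/2}\|u\|$. Given $v\in V^r$, let $\pi_jv$ be a nearest point in $V_j^r$. Summing along the chain,
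$$
|\inr{\Delta,v}|\le Cs\Bigl(2^{j(r)/2}r+\sum_{j\ge j(r)}2^{j/2}\|\pi_{j+1}v-\pi_jv\|\Bigr)\le C\bigl(r^2+s\,w(V^r)\bigr)\le Cr^2.
$$
By Lemma \ref{lem:net} and \eqref{eq:Delta}, it follows that
$$
|\inr{\Delta,u}|\le Cr^2+r\|z\|/8 \qquad\mbox{for every } u\in Z\cap rD.
$$
Put $M=\max\{r,\|z\|\}$ and apply this to $u=rz/M$. Since $\|z\|^2\ge M^2-r^2$, \eqref{eq:basic} gives
$$
\cL(\hat f)\le CrM+M^2/4-M^2+r^2\le Cr^2,
$$
as required.
\endproof

\section{The lower bound}

Rescale so that $s=1$; thus $\sigma=\sqrt N$ and $\tau=\sqrt{k-1}$. Fix a procedure that has excess risk at most $\eps$ with probability at least $3/4$ for every target in $\cY(\sigma,\tau)$.

Let $W$ be a centred gaussian variable of variance $\sigma^2/4$, independent of $X$. For $f\in F$ and $x\in H$ consider the target
$$
Y^{f,x}=f(X)+x(X)+W.
$$
Call $x$ {\it admissible} if $f+x\in F$ or $\|x\|\le\tau/(2L^2)$. In both cases $\|f+x-f^*\|\le\tau/(2L^2)$, so by \eqref{eq:L4}, $Y^{f,x}\in\cY(\sigma,\tau)$. The relative entropy of the sample generated by $Y^{f,x}$ with respect to the one generated by $Y^{f,0}$ equals $2\|x\|^2$.

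For a fixed $f$ write
$$
\phi_x(v)=\inr{x,v}-\|v\|^2/2, \qquad \Lambda(x)=\max_{v\in F-f}\phi_x(v).
$$
The excess risk of $f+v$ for the target $Y^{f,x}$ is $2(\Lambda(x)-\phi_x(v))$. Let ${\cal G}(x)$ be the set of $v\in F-f$ for which it is at most $\eps$. Let $\nu_f$ be the distribution of $\hat f-f$ when the target is $Y^{f,0}$.

\begin{Lemma}\label{lem:nu}
For every $f\in F$ and every admissible $x$,
\begin{equation}\label{eq:nu}
\nu_f({\cal G}(x))\ge\tfrac14\exp(-4\|x\|^2).
\end{equation}
Moreover, $\eps\ge1/64$, and $h(r)\le70r^2$ for $r>4\sqrt\eps$. In particular, $\gamma\le36\sqrt\eps$.
\end{Lemma}

\proof
If $P(A)\ge1/2$, the relative entropy of $P$ with respect to $Q$ is at least $\frac12\log(1/Q(A))-\log2$. This gives \eqref{eq:nu}.

If $f+x\in F$ then ${\cal G}(x)\subset x+\sqrt\eps D$. Since $\diam(F)\ge1$, we may choose such $f$ and $x$ with $\|x\|=1/4$. By Pinsker's inequality $\nu_f({\cal G}(x))\ge1/2$, while $\nu_f({\cal G}(0))\ge3/4$. The two sets must intersect, so $\eps\ge1/64$.

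Finally, let $r>4\sqrt\eps$. The sets ${\cal G}(x)$ are disjoint as $x$ ranges over an $r/2$-separated subset of $(F-f)\cap4rD$. By \eqref{eq:nu}, $h(r)\le64r^2+\log4\le70r^2$. Hence $h(9r)\le(9r)^2$.
\endproof

Set $a=1/(8L^2)$. For a finite set $V$ and for $j\ge0$, define
$$
\Phi(V)=\E\max_{v\in V}\bigl(aG_v-\|v\|^2/2\bigr), \qquad \Phi_j=\sup_{f\in F}\ \sup_{V\subset F-f,\ |V|\le e^j}\Phi(V).
$$
The following compression lemma is the heart of the proof.

\begin{Lemma}\label{lem:compress}
For every $j$, $\Phi_j\le a^2j$. If $20\le j\le k$, then $\Phi_j\le\Phi_{j/2}+2\eps$.
\end{Lemma}

\proof
Let $V\subset F-f$ with $|V|\le e^j$, and let $g$ be a standard gaussian vector in the span of $V$. Partition the probability space into events $(A_v)_{v\in V}$ such that $v$ maximizes $\phi_{ag}$ over $V$ on $A_v$. Discard the null events, and put
$$
p_v=\Pr(A_v), \qquad x_v=a\,\E(g|A_v).
$$
Since $\phi_x(v)$ is affine in $x$,
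$$
\Phi(V)=\sum_vp_v\phi_{x_v}(v).
$$
By \eqref{eq:bary}, $\phi_{x_v}(v)\le\|x_v\|^2/2\le a^2\log(1/p_v)$. This proves the first assertion.

Call $v$ {\it frequent} if $p_v\ge e^{-2j}$. The other points contribute at most
$$
a^2e^j\cdot2je^{-2j}\le a^2\le\eps
$$
to $\Phi(V)$. For a frequent $v$ we have $\|x_v\|\le2a\sqrt j\le\tau/(2L^2)$, because $\tau=\sqrt{k-1}\ge\sqrt j/2$. Thus $x_v$ is admissible, and \eqref{eq:nu} gives $\nu_f({\cal G}(x_v))\ge e^{-j/4}/4$.

Draw $\lceil4(j+1)e^{j/4}\rceil$ independent points from $\nu_f$. The probability that they miss ${\cal G}(x_v)$ for some frequent $v$ is at most $e^je^{-(j+1)}<1$. Fix a realization that meets all these sets, add the point $0$, and call the result $V'$. Then $V'\subset F-f$, and $|V'|\le e^{j/2}$ since $j\ge20$.

Choose $v'\in V'\cap{\cal G}(x_v)$ when $v$ is frequent, and $v'=0$ otherwise. In the first case $\phi_{x_v}(v')\ge\phi_{x_v}(v)-\eps/2$. Using the point $v'$ on the event $A_v$,
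$$
\Phi(V')\ge\sum_vp_v\phi_{x_v}(v')\ge\Phi(V)-\eps/2-\eps.
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
The bound on $\gamma$ is contained in Lemma \ref{lem:nu}. Starting from $k$, apply Lemma \ref{lem:compress} until the index is at most $\max\{j,20\}$. Since $\Phi_{20}\le20a^2\le20\eps$,
\begin{equation}\label{eq:iterated}
\Phi_k\le\Phi_j+C\eps\log(2k/j).
\end{equation}
It remains to compare these quantities with the fixed points.

Let $r>r_j$, let $V\subset F-f$ with $|V|\le e^j$, and set $M=\max_{v\in V}G_v/\max\{1,\|v\|/r\}$. Then $0\le\E M\le r^2$ and ${\rm Var}(M)\le r^2$. For every $v\in V$,
$$
aG_v-\|v\|^2/2\le|M|(1+\|v\|/r)-\|v\|^2/2\le|M|+M^2/(2r^2).
$$
Taking expectations, $\Phi_j\le2(r_j^2+1)\le2r_j^2+C\eps$.

In the other direction, put $r^2=\Phi_k+25\eps$. If $V\subset(F-f)\cap2rD$ and $|V|\le e^k$, then $a\,w(V)\le\Phi_k+2r^2\le3r^2$. Also, $h(r)\le70r^2$. By Lemma \ref{lem:sym}, $w_k(Z\cap rD)\le Cr^2$, and by \eqref{eq:stable}, $r_k^2\le C(\Phi_k+\eps)$. Combining these bounds with \eqref{eq:iterated} and letting $\eps$ decrease to $\cE$ proves \eqref{eq:lower}.

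Now take $j=\min\{k,64\cE\}\ge1$. Since $r_j^2\le2j$, we obtain $\rho^2\le C\cE\log(2+\tau^2/\cE)$. If $y=\rho^2/\cE$ exceeds $1$, this implies that $y\le C\log y+C\log(2+\tau/\rho)$. Hence $y\le C\log(2+\tau/\rho)$.
\endproof

\medskip
We turn to Theorem \ref{thm:sharp}, which rests on gaussian priors.

\begin{Lemma}\label{lem:prior}
Let $F$ be $L$-subgaussian and let $k\ge2$. Let $\Sigma$ be an operator of finite rank on $H$ with $0\preceq\Sigma\preceq I$ and ${\rm tr}\,\Sigma\le2k$. Let $g$ be a standard gaussian vector in its range. Then for every $f\in F$ and $r\ge\sqrt\eps$,
$$
\E\sup_{v\in(F-f)\cap rD}\inr{\Sigma^{1/2}g,v}\le Cr^2.
$$
\end{Lemma}

\proof
Let $x=b\Sigma^{1/2}g$, where $b=b(L)\le1$ is small, and set $m=\E\Lambda(x)$. The expectation in the statement is at most $(m+r^2/2)/b$, so it suffices to prove that $m\le C\eps$. We may assume that $m\ge800$.

Run the procedure on the random target $Y^{f,x}$ and write its output as $f+\hat v$. Each of the following four events fails with probability at most $0.01$; the last is considered conditionally on the third.

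First, $x$ is admissible. Indeed, $\E\|x\|^2\le2b^2k\le4b^2\tau^2$ and $b$ is small.

Second, $\Lambda(x)\ge m/2$. The gradient of $\Lambda$ is the metric projection onto $F-f$, and since $0\in F-f$, $\|\nabla\Lambda\|^2\le2\Lambda$. The gaussian Poincar\'e inequality gives ${\rm Var}(\Lambda(x))\le2m$, and Chebyshev's inequality applies.

Third, the operator $\Gamma:g\mapsto(2x(X_i)/\sigma)_{i=1}^N$ has norm at most $\alpha=10^{-3}$. By the matrix deviation inequality \cite[Theorem 9.1.1]{Ver},
$$
\E\sup_{\|y\|\le1}\Bigl(\sum_{i=1}^N(\Sigma^{1/2}y)^2(X_i)\Bigr)^{1/2}\le\sqrt N+C\sqrt{{\rm tr}\,\Sigma},
$$
and therefore $\E\|\Gamma\|\le Cb$.

Fourth, $\phi_x(\hat v)\le m/10+100$. To see this, fix $(X_i)$ with $\|\Gamma\|\le\alpha$. The data amount to $\Gamma g$ plus standard gaussian noise. The posterior covariance of $g$ is at most $I$, and its posterior mean $\bar g$ is a centred gaussian vector with covariance at most $\alpha^2I$. Put $\bar x=b\Sigma^{1/2}\bar g$. Then $\inr{x-\bar x,\hat v}=\zeta\|\hat v\|$ with $\E\zeta^2\le1$, and
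$$
\phi_x(\hat v)\le\inr{\bar x,\hat v}-\|\hat v\|^2/4+\zeta^2\le\Lambda(2\bar x)/2+\zeta^2.
$$
As $\Lambda$ is convex, nonnegative and vanishes at $0$, $\E\Lambda(2\bar x)\le\E\Lambda(2\alpha x)\le2\alpha m$. The claim follows from Markov's inequality.

Thus, with probability at least $0.96$, the target is admissible and the excess risk is at least $2(0.4m-100)\ge m/2$. The probability that the target is admissible and the excess risk exceeds $\eps$ is at most $1/4$. Hence $m\le2\eps$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
If $k<2$, the gaussian fixed points in question are at most $2$, and Lemma \ref{lem:nu} suffices. Assume that $k\ge2$ and set $r=5\sqrt\eps$.

For Part 1, let $V\subset(F-f)\cap2rD$ with $|V|\le k$. Lemma \ref{lem:prior}, applied to the orthogonal projection onto ${\rm span}(V)$, gives $w(V)\le Cr^2$. By Lemma \ref{lem:sym}, Lemma \ref{lem:nu} and \eqref{eq:stable}, $r_{\log k}\le Cr$. Part 2 is proved in the same way, with $\Sigma=I$.

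For Part 3, let $K=F\cap rD$. This is the unit ball of a norm $\|\cdot\|_K$ whose type $2$ constant is at most $T+1$. Write $\|y\|_*=\sup_{v\in K}\inr{y,v}$. Let $V\subset K$ with $|V|\le e^k$, let $g$ be standard gaussian in ${\rm span}(V)$, and let $v$ be the point of $V$ that maximizes $\inr{g,\cdot}$. Set $y=\E(g|v)$ and $\Sigma=\E\,y\otimes y$. Then $\Sigma\preceq I$, and ${\rm tr}\,\Sigma\le2k$ by \eqref{eq:bary}.

Take independent copies $(y_i,v_i)$ of $(y,v)$ and independent random signs $\beta_i$. Then
$$
w(V)=\frac1n\,\E\Bigl\langle\sum_{i\le n}\beta_iy_i,\sum_{i\le n}\beta_iv_i\Bigr\rangle
\le(T+1)\Bigl(\E\Bigl\|\frac1{\sqrt n}\sum_{i\le n}\beta_iy_i\Bigr\|_*^2\Bigr)^{1/2}.
$$
Let $n\to\infty$. The central limit theorem, the equivalence of gaussian moments and Lemma \ref{lem:prior} give
$$
w(V)\le C(T+1)\E\|\Sigma^{1/2}g\|_*\le C(T+1)r^2.
$$
Since $Z\cap2rD=2K$, \eqref{eq:stable} yields $r_k\le C(T+1)r$. The bound on $\gamma$ is in Lemma \ref{lem:nu}.
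\endproof

\section{Some Remarks}\label{sec:remarks}

Inequality \eqref{eq:lower} loses no logarithm when $r_j$ grows polynomially near $j=k$. This is the case for large nonparametric classes.

\begin{Corollary}\label{cor:poly}
Let $p>2$. Assume that $F\subset D$ and that $A^{-1}\eta^{-p}\le\log\cM(F,\eta D)\le A\eta^{-p}$ for $0<\eta\le1/2$. Then for all large $N$ and all $0\le\tau\le1$,
$$
\cE(F,N,1,\tau)\sim N^{-2/(p+2)}+\tau^{1-2/p}N^{-1/p},
$$
with constants that depend only on $L$, $A$ and $p$.
\end{Corollary}

\proof
Here constants may also depend on $A$ and $p$. By the pigeonhole principle, for every small $\eta$ some ball of radius $C\eta$ centred in $F$ contains $\exp(c\eta^{-p})$ points of $F$ that are $\eta$-separated. By \eqref{eq:cover}, $h(\eta)\sim\eta^{-p}$, so $\gamma^2\sim N^{-2/(p+2)}$.

For $j\ge1$, Dudley's integral gives $w_j(Z)\le C\int_0^2\min\{\eta^{-p/2},\sqrt j\}\,d\eta$. Therefore
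$$
r_j^2\le Cs\,j^{1/2-1/p}.
$$
Taking $j=k$ proves the upper bound.

If $\tau\le\gamma$, the claimed rate is of order $\gamma^2$ and we are done. Otherwise take $\eta=ck^{-1/p}$, and note that $\eta\le Cs\sqrt k$. By Sudakov's inequality, $w_k(Z\cap C\eta D)\ge c\eta\sqrt k$. Hence $w_k(Z\cap rD)\ge c\sqrt k\min\{r,\eta\}$ for every $r$, and $r_k^2\ge cs\,k^{1/2-1/p}$. Apply \eqref{eq:lower} with $j=k/B$, where the constant $B$ is so large that $Cr_j^2\le r_k^2/2$.
\endproof

For comparison, \cite{RST} obtains the upper bound $\min\{N^{-2/(p+2)}+\Delta^2,N^{-1/p}\}$, where $\Delta\ge\dist(\theta,F)$ is the distance of the regression function from the class. That result is for bounded classes and unknown $\mu$. In our setting, the true rate is of smaller order whenever $N^{-1/(p+2)}\ll\tau\ll1$.

\subsection{The role of the logarithm}

One might expect that $\cE\sim\rho^2$ for every class. This is false, even for a gaussian design. The reason is that a signal can be detected before it can be estimated, and detection at a fine scale may reveal the correct choice at all coarser scales.

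\begin{Theorem}\label{thm:example}
For every large $N$ there is a convex, compact class of linear functionals of a standard gaussian vector such that, for $\sigma=\tau=\sqrt N$, the hypotheses of Theorem \ref{thm:upper} hold and
$$
\cE\le C\rho^2\,\frac{\log\log N}{\log N},
$$
where $C$ is an absolute constant.
\end{Theorem}

\proof
Here $s=1$. Set
$$
J=\Bigl\lfloor\frac{\log N}{7\log\log N}\Bigr\rfloor, \qquad d_j=J^{6j}\lceil\log N\rceil \quad (0\le j\le J),
$$
so that $d_J\le N$. Build a rooted tree of depth $J$ as follows. Each node $v$ at depth $j-1$ owns a block of $d_j$ coordinates, disjoint from all other blocks, and has one child for each $\beta\in\{-1,1\}^{d_j}$. Put $t_{\rm root}=0$. The vector attached to the child $\beta$ of $v$ is $t_v+\beta/d_j$, with $\beta$ placed in the block of $v$. There are at most $e^{d_j}$ nodes at depth $j$.

Let $K$ be the convex hull of the vectors attached to the leaves. Each $t_v$ is the average of the leaves below $v$, so $t_v\in K$. Every $t\in K$ satisfies $\|t\|^2\le2/d_1$. Let $F=\{d_1\inr{t,\cdot}:t\in K\}$. Then $0\in F\subset\sqrt{2d_1}D$, $\diam(F)\ge1$ and $h(\sigma)=0$.

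Following the signs of a gaussian vector down the tree gains $\sqrt{2/\pi}$ in expectation at every level. Thus $w_k(Z\cap rD)>d_1J/2$ for $r^2\ge2d_1$, and $\rho^2\ge d_1J/2$. It remains to show that $\cE\le Cd_1$.

Let $Y\in\cY(\sigma,\sigma)$ and identify $\theta$ with the vector $\E YX$. We have $\|\theta\|\le\|Y\|\le2\sqrt N$, and $\|Y\inr{u,X}\|\le2\sqrt N\|u\|$ for every $u$. The excess risk of $d_1\inr{t,\cdot}$ is at most
$$
2d_1\Bigl(\max_{t'\in K}\inr{\theta,t'}-\inr{\theta,t}\Bigr)+2d_1.
$$
So it suffices to maximize $\inr{\theta,\cdot}$ over $K$ up to an additive constant. Split the sample into three parts of nearly equal size. For a vector $x$, let $x^v$ be its restriction to the block of $v$.

Let $y=\theta+\zeta$ be the empirical mean of $YX$ on the first part. Then $\zeta$ is centred and has covariance at most $CI$.

Use the second part to estimate $\inr{\theta,y^v/\|y^v\|}$ for every internal node $v$, with the convention $0/0=0$. At depth $j-1$ we apply \eqref{eq:mom} with $t=2d_{j-1}$. With probability at least $1-2/N$, all the errors at depth $j-1$ are at most $e_j=C_2\sqrt{d_{j-1}}\ge1$, for every $j$. {\it Mark} $v$ if its estimate is at least $2e_j$. A marked node then satisfies $\|\theta^v\|\ge1$, so at most $4N$ nodes are marked.

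Fix a path to a leaf that maximizes $\inr{\theta,\cdot}$. Call a node $v$ of this path, at depth $j-1$, {\it heavy} if $\|\theta^v\|\ge\sqrt{d_j}/J$. By Markov's inequality and a union bound along the path, with probability at least $0.95$ every heavy node satisfies
$$
\|\zeta^v\|\le C\sqrt{Jd_j} \quad\mbox{and}\quad |\inr{\zeta,\theta^v}|\le C\sqrt J\,\|\theta^v\|.
$$
For large $N$ this gives $\inr{\theta,y^v}\ge\|\theta^v\|^2/2$ and $\|y^v\|\le CJ^{3/2}\|\theta^v\|$. Hence
$$
\inr{\theta,y^v/\|y^v\|}\ge cJ^{-5/2}\sqrt{d_j}=c\sqrt{Jd_{j-1}}\ge3e_j,
$$
and every heavy node is marked.

For the root and for each marked node $v$, at depth $j-1$, form the candidate $c_v=t_v+{\rm sign}(y^v)/d_j\in K$. Now let $v$ be the deepest heavy node, or the root if there is none. This node is not random. Each later level of the path contributes at most $1/J$ to the maximum, so
$$
\max_{t\in K}\inr{\theta,t}\le\inr{\theta,t_v}+\frac{\|\theta^v\|_{\ell_1}}{d_j}+1\le\inr{\theta,c_v}+\frac{2\|\zeta^v\|_{\ell_1}}{d_j}+1.
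$$
With probability at least $0.95$, $\|\zeta^v\|_{\ell_1}\le Cd_j$. Thus one of the at most $4N+1$ candidates is optimal up to an additive constant.

Finally, use the third part of the sample and \eqref{eq:mom} with $t=2\log N$ to estimate $\inr{\theta,\cdot}$ at every candidate. With probability at least $1-5/N$, all the errors are at most $C\sqrt{(\log N)/d_1}\le C$. Return the candidate with the largest estimate. For large $N$ the total probability of failure is less than $1/4$.
\endproof

Thus the worst-case ratio $\rho^2/\cE$ in the agnostic problem lies between $c\log N/\log\log N$ and $C\log N$. We do not know which of the two is correct, and we do not have a geometric parameter that is sharp up to constants for every class.

Three features of the setting should be kept in mind. The procedure of Theorem \ref{thm:upper} is not computationally efficient. It uses $\sigma$ and the inner product of $L_2(\mu)$ on $H$, whereas \cite{BM} requires distances only up to a constant factor. Lastly, the lower bounds rely on the output belonging to $F$, as it does in \cite{LM13,Men,LuM,BM}, and they make no claim about procedures that may leave the class.

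\end{document}
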